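# The Exact Cost of Local-to-Global Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-to-global algorithms learn a Bayesian network (BN) by solving subproblems on a few variables at a time. We determine how many subproblems are needed. Consider faithful BNs with $N$ variables, Markov blankets of size at most $l$, and undirected cliques of size at most $s$ in the equivalence class. We give a graph growing algorithm that uses $O(lN^{s+2})$ independence tests, each on at most $l+2$ variables. For fixed $l$, it needs $O(N^{s+2}/w^{s+1})$ subproblems of size $w$. We prove a matching lower bound for all $w\le N^{1-\varepsilon}$, once $l$ exceeds a constant depending on $s$ and $\varepsilon$. The lower bound holds even if each subproblem reveals its exact joint distribution, and even if the task is to name a single member of one Markov blanket. Hence, in the worst case, local learning costs as much as global learning, and numerical scores give no advantage over independence tests.

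## 1. Introduction

Bayesian networks are a standard tool for feature selection (Aliferis et al., 2010) and causal discovery (Spirtes et al., 2000). Learning them is NP-hard in general (Chickering et al., 2004), so many methods learn local structures first and combine them afterwards (Margaritis & Thrun, 1999; Niinimäki & Parviainen, 2012).

In this paper, we study a question suggested by the graph growing algorithm GGSL of Gao et al. (2017). Its subroutine `LocalLearn` searches for the Markov blanket of a target through $O(N)$ calls to an exact learner. The authors estimate an average cost of $O(l^32^l)$ for neighborhoods of size $l$, which presumes that the subproblems stay about as small as the neighborhoods. If the subproblems are required to stay small, how many are needed? Is one neighborhood then any cheaper than the whole graph?

Existing algorithms control either the size or the number of their tests. The PC algorithm (Spirtes et al., 2000) uses small tests, but the exponent of $N$ in their number grows with the degree. MARVEL (Mokhtarian et al., 2020) uses $O(N^2)$ tests at bounded in-degree, but its initial blanket search may condition on almost all variables. The closest algorithm to ours is GAS (Franquesa Monés et al., 2026), which builds on Shiragur et al. (2024). It grows an ancestral set with $N^{O(s)}$ tests, conditioning on the entire set grown so far.

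The lower bounds of Mokhtarian et al. and Franquesa Monés et al. are at most quadratic in $N$ when blankets are bounded. For undirected Markov networks, Korhonen et al. (2024) show that limiting the test size forces an exponent that grows with the connectivity. All of these lower bounds concern independence tests, and do not apply to algorithms that read scores.

We show that, with subproblems of size $l+2\le w\le N^{1-\varepsilon}$ and $l$ a sufficiently large constant, the required number of subproblems is

$$\Theta\!\left(N^{s+2}/w^{s+1}\right).$$

The upper bound (Theorems 1 and 2) recovers the whole equivalence class from independence statements alone. The lower bound (Theorem 3) applies to finding one blanket member from exact marginal distributions. It follows that no ordering heuristic with $O(N)$ additional queries can keep the subproblems of `LocalLearn` small.

**Notation:** Capital letters denote variables and bold letters denote sets. $\mathbf V$ is the set of all $N$ variables, $G^0$ is the true directed acyclic graph (DAG), and $G^0[\mathbf P]$ is its subgraph induced by $\mathbf P$. $\mathbf{Pa}_X$ and $\mathbf{MB}_X$ are the parents and the Markov blanket of $X$ in $G^0$. We write $\perp\!\!\!\perp$ for independence.

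## 2. Technical Preliminaries

We assume the Markov condition, faithfulness and infinite data, so independence coincides with d-separation in $G^0$. Every node counts as its own ancestor and descendant. A set is *ancestral* if it contains the ancestors of its members. The *moral graph* joins each node to its parents, children and spouses, which form its Markov blanket. We use four standard facts.

* **(F1)** $\mathbf C$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $\{X,Y\}\cup\mathbf C$ (Lauritzen et al., 1990).
* **(F2)** $X$ and $Y$ are d-connected given $\mathbf C$ if and only if they are joined by an *active walk*, on which every collider is in $\mathbf C$ and every non-collider is outside $\mathbf C$ (Shachter, 1998).
* **(F3)** Two DAGs are Markov equivalent if and only if they have the same skeleton and V-structures (Verma & Pearl, 1990). Equivalent DAGs are connected by reversals of *covered* edges, which are edges $X\to Y$ with $\mathbf{Pa}_Y=\mathbf{Pa}_X\cup\{X\}$ (Chickering, 1995).
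* **(F4)** A DAG without V-structures has a chordal skeleton. A chordal graph has an acyclic orientation without V-structures in which any one prescribed node has no parents (Tarjan & Yannakakis, 1984).

An edge is *undirected* if both of its orientations occur in the equivalence class of $G^0$. For $l,s\ge1$, let $\mathcal B(N,l,s)$ be the class of faithful BNs on $N$ finite-valued variables in which every blanket has at most $l$ nodes and every clique of undirected edges has at most $s$ nodes. Thus $s=1$ means that the DAG is fully identifiable.

A *query of size $w$* names a set $\mathbf Z$ of at most $w$ variables and receives the exact marginal distribution of $\mathbf Z$. With infinite data, one query can simulate any test, score computation or exact structure search on $\mathbf Z$. Queries may be adaptive and randomized. Our algorithm uses only independence tests, each of which amounts to one comparison of locally consistent scores (Chickering, 2002).

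## 3. Growing a Network from Its Sources

We first show how to extend a learned ancestral set using small tests. We then give the global algorithm and its complexity.

### 3.1. Local Structure Learning

Let $\mathbf P\ne\mathbf V$ be ancestral. The *interface* $\mathbf I_X$ of a node $X\notin\mathbf P$ is the set of $U\in\mathbf P$ that have a directed path to $X$ whose other nodes all lie outside $\mathbf P$. It can be found by tests centered on the learned nodes.

**Lemma 1.** ***Interface Test.*** *Let $U\in\mathbf P$ and $X\notin\mathbf P$, and let $\mathbf C$ be the blanket of $U$ in $G^0[\mathbf P]$. Then $U\notin\mathbf I_X$ if and only if $U\perp\!\!\!\perp X\mid\mathbf C$.*

*Proof.* If $U\in\mathbf I_X$, the defining path avoids $\mathbf C$ and is active. Otherwise, every child of $U$ that is an ancestor of $\{U,X\}\cup\mathbf C$ lies in $\mathbf P$. All neighbors of $U$ in the moral graph of (F1) then belong to $\mathbf C$. □

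Let $\mathbf D$ be an interface of minimum size, and let $\mathbf K=\{X\notin\mathbf P:\mathbf I_X=\mathbf D\}$. If $Y\notin\mathbf P$ is a parent of $X\in\mathbf K$, then $\mathbf I_Y\subseteq\mathbf I_X$, so $Y\in\mathbf K$ by minimality. Hence all parents of nodes of $\mathbf K$ lie in $\mathbf D\cup\mathbf K$.

Call $X\in\mathbf K$ *regular* if $\mathbf D\subseteq\mathbf{Pa}_X$ and $\mathbf{Pa}_X\cap\mathbf K$ is a clique. The *core* $\mathbf A$ consists of the nodes of $\mathbf K$ whose ancestors in $\mathbf K$ are all regular. Let $\omega$ be the size of a largest clique in $\mathbf A$.

**Lemma 2.** ***Structure of the Core.*** *The core is nonempty and $\mathbf P\cup\mathbf A$ is ancestral. For each $R\in\mathbf A$, there is a DAG $G^R$ equivalent to $G^0$ in which the parent set of $R$ is $\mathbf D$. Moreover, $\omega\le s$ and $|\mathbf D|+\omega\le l+1$.*

*Proof.* A source of $G^0[\mathbf K]$ has its parent set equal to its interface, so it belongs to $\mathbf A$. The parents of core nodes lie in $\mathbf D\cup\mathbf A$, so $\mathbf P\cup\mathbf A$ is ancestral.

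The graph $G^0[\mathbf A]$ has no V-structures. Reorient it by (F4), with $R$ as a source. No cycle appears, because $\mathbf P$ and $\mathbf P\cup\mathbf A$ are ancestral. Every node of $\mathbf D$ is a parent of every core node, so no V-structure changes. This gives $G^R$.

An edge between $R,R'\in\mathbf A$ has opposite orientations in $G^R$ and $G^{R'}$, so $\omega\le s$. The last node of a largest clique has at least $|\mathbf D|+\omega-1$ parents, which gives the final bound. □

Algorithm 1 finds the core. Its two steps remove the descendants of V-structures and of edges oriented by Meek's first rule. This division follows Shiragur et al. (2024) and Franquesa Monés et al. (2026). The use of dependence graphs in step 1 is related to Textor et al. (2015) and Wienöbst & Liśkiewicz (2020).

**Algorithm 1** `FindCore`

```
Input: D, K
W ← K;  H ← complete graph on K;  no node is flagged
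for t = 2, 3, ... do
  {step 1: V-structures}
  for all S ⊆ K with |S| = t−2 do
    Γ_S ← graph on K∖S joining the pairs dependent given D ∪ S
    delete from H the pairs found independent
    remove from W each node with a neighbor of smaller degree in Γ_S
  {step 2: missing edges from D}
  for all S ⊆ K with |S| = t−1, U ∈ D and B ∈ K∖S do
    C ← (D∖{U}) ∪ S
    if B is not flagged and U ⫫ B | C then
      flag B and remove it from W
      remove from W each X ∈ K∖(S ∪ {B}) dependent on B given C
  if H[W] has no clique of t nodes then return W, H[W]
```

**Lemma 3.** ***Preservation of the Core.*** *For $R\in\mathbf A\setminus\mathbf S$, the neighbors of $R$ in $\Gamma_{\mathbf S}$ form a clique. No core node is ever removed from $\mathbf W$.*

*Proof.* We work in $G^R$. Given $\mathbf D\cup\mathbf S$, all parents of $R$ are conditioned on, so every active walk from $R$ starts with an outgoing edge. Two such walks join at $R$ into an active walk. This proves the first claim. In particular, no neighbor of $R$ has smaller degree, so step 1 keeps $R$.

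In step 2, $B\notin\mathbf A$, since $U$ is adjacent to every core node. Suppose that an active walk given $\mathbf C$ runs from $R\in\mathbf A\setminus\mathbf S$ to $B$. If it starts with an outgoing edge, prefix it with $U\to R$. Otherwise, its second node is a parent of $R$ outside $\mathbf C$, which must be $U$. In both cases we obtain an active walk from $U$ to $B$, a contradiction. □

**Lemma 4.** ***Exact Recovery of the Core.*** *`FindCore` stops at $t=\omega+1$ and returns $\mathbf A$ with its skeleton.*

*Proof.* Core nodes and true edges are never deleted, so the procedure cannot stop while $t\le\omega$. We show that everything else is deleted by the end of level $\omega+1$.

Let $X,Y\in\mathbf A$ be non-adjacent, with $Y$ later in a topological order, and put $\mathbf S=\mathbf{Pa}_Y\cap\mathbf K$. Then $\mathbf S\cup\{Y\}$ is a clique in $\mathbf A$, so $|\mathbf S|\le\omega-1$. Also $X\perp\!\!\!\perp Y\mid\mathbf D\cup\mathbf S$. Hence the pair is deleted from $H$ in time.

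Now let $Q\in\mathbf K\setminus\mathbf A$, and let $B$ be its topologically first irregular ancestor in $\mathbf K$. All parents of $B$ in $\mathbf K$ lie in $\mathbf A$. There are two cases.

First, suppose that two of these parents, $X$ and $Y$, are non-adjacent. Take $\mathbf S$ as above. The directed paths from $X$ and $Y$ through $B$ to $Q$ avoid $\mathbf D\cup\mathbf S$, so $Q$ is adjacent to both in $\Gamma_{\mathbf S}$. By Lemma 3, the closed neighborhood of $X$ is contained in that of $Q$. The inclusion is strict because of $Y$. Hence step 1 removes $Q$.

Secondly, suppose that $\mathbf{Pa}_B\cap\mathbf K$ is a clique. It has between $1$ and $\omega$ nodes, and some $U\in\mathbf D$ is not a parent of $B$. By the local Markov condition, this clique together with $\mathbf D\setminus\{U\}$ separates $U$ from $B$. So $B$ is flagged by level $\omega+1$.

Let $U'$ and $\mathbf S'$ be the choices that actually flag $B$. By (F1), the separation still holds after deleting from $\mathbf S'$ the non-ancestors of $B$. The remaining set is nonempty, since $U'\in\mathbf I_B$. As $B$ was not flagged at an earlier level, $\mathbf S'$ consists of ancestors of $B$. A directed path from $B$ to $Q$ is therefore active, and step 2 removes $Q$. □

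### 3.2. Local-to-Global Learning

Algorithm 2, *source-first growing* (SFG), adds one core per round. It needs to know neither $l$ nor $s$.

**Algorithm 2** Source-First Growing

```
P ← ∅;  G ← empty graph;  I_X ← ∅ for all X
while P ≠ V do
  D ← a smallest I_X with X ∉ P;  K ← {X ∉ P : I_X = D}
  A, H ← FindCore(D, K)
  add H to G, oriented acyclically without V-structures
  add all edges from D to A;  P ← P ∪ A
  for all U ∈ D ∪ A and X ∉ P do
    decide whether U ∈ I_X by Lemma 1, using the blanket of U in G
Return: G
```

**Theorem 1.** ***Soundness and Completeness.*** *On $\mathcal B(N,l,s)$, SFG returns a DAG equivalent to $G^0$. It uses $O(lN^{s+2})$ independence tests, each on at most $l+2$ variables.*

*Proof.* We show by induction that $\mathbf P$ is ancestral, that $G$ is equivalent to $G^0[\mathbf P]$, and that the stored interfaces are correct.

Lemmas 2 and 4 show that the enlarged $\mathbf P$ is ancestral and that $G$ has the correct skeleton. In both graphs, the non-adjacent pairs of parents of a new node are exactly the non-adjacent pairs in $\mathbf D$. So the graphs are equivalent and have the same blankets. By Lemma 1, the updates for $U\in\mathbf D\cup\mathbf A$ are correct. No other $U$ needs an update, because a directed path can enter $\mathbf A$ only from $\mathbf D$.

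A test at level $t$ of `FindCore` involves $|\mathbf D|+t\le l+2$ variables, by Lemmas 2 and 4. An interface test also involves at most $l+2$ variables. Each node is flagged at most once per round, so one call to `FindCore` uses at most

$$N^2+\sum_{t=2}^{s+1}\left[\binom N{t-2}N^2+l\binom N{t-1}N\right]=O(lN^{s+1})$$

tests. There are at most $N$ rounds, and the interface updates take $O(lN^2)$ tests in total. □

### 3.3. Case Study

Consider the DAG with edges $X_1\to X_2$, $X_1\to X_3$, $X_2\to X_4\leftarrow X_3$ and $X_4\to X_5\to X_6\leftarrow X_7$. In the first round, $\mathbf S=\emptyset$ removes $X_6$, and $\mathbf S=\{X_1\}$ removes $X_4$ and $X_5$. The core is $\{X_1,X_2,X_3,X_7\}$. In the second round, $\mathbf D=\{X_2,X_3\}$ and $\mathbf K=\{X_4,X_5\}$. The statement $X_2\perp\!\!\!\perp X_5\mid\{X_3,X_4\}$ flags $X_5$, so $X_4$ is added. The last two rounds add $X_5$ and $X_6$.

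### 3.4. Complexity with Larger Subproblems

**Theorem 2.** ***Upper Bound.*** *For fixed $l$ and $s$ and any $l+2\le w\le N$, SFG can be run with $O(N^{s+2}/w^{s+1})$ queries of size $w$.*

*Proof.* Theorem 1 covers $w=l+2$. Otherwise, put $g=\lfloor w/(l+3)\rfloor$ and split $\mathbf V$ into $n=\lceil N/g\rceil=O(N/w)$ groups of at most $g$ nodes.

At level $t$, query $\mathbf D$ together with each choice of at most $t$ groups. These at most $n^t$ queries answer all tests of step 1 and determine which nodes are flagged, and by which sets. Split the newly flagged nodes into at most $n$ batches of at most $g$. For each batch and each group, query $\mathbf D$, the group, and the nodes of the batch with their sets $\mathbf S$. These at most $n^2$ queries answer the remaining tests of step 2. Every query has at most $|\mathbf D|+(t+1)g\le w$ variables.

A round therefore costs $O(n^{s+1})$ queries. The interface tests for one node $U$ take $n$ queries, one per group, which adds $O(Nn)$ queries in total. □

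## 4. A Matching Lower Bound

**Theorem 3.** ***Lower Bound for One Blanket.*** *Fix $s\ge1$ and $0<\varepsilon<1$. Put $L=5+\lceil1/\varepsilon\rceil$ and fix $l\ge(2L+1)(s+1)$. Consider an algorithm with queries of size $w\le N^{1-\varepsilon}$. Suppose that, for every BN in $\mathcal B(N,l,s)$ and every target $T$ with $\mathbf{MB}_T\neq\emptyset$, it names a member of $\mathbf{MB}_T$ with probability at least $1/2$. Then it makes $\Omega(N^{s+2}/w^{s+1})$ queries in the worst case.*

We build a chain of blocks of $s+1$ nodes that must be discovered in order, each by guessing all of its members. The main difficulty is that the distribution must be faithful, while the strengths of its dependences must give no hint about the next block.

### 4.1. The Graph

Let $m=\lfloor N/(s+1)\rfloor$. For $1\le j\le m$, the block $\mathbf B_j$ consists of an ordered set $\mathbf S_j$ of $s$ *inner* nodes followed by one *end* node $E_j$. Nodes are ordered block by block. Blocks with other indices are empty. Leftover nodes are isolated and play no role.

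The nodes of $\mathbf B_1\cup\mathbf B_2$ are sources. For $j\ge3$, the parents of a node of $\mathbf B_j$ are all earlier nodes of $\mathbf B_{j-L}\cup\dots\cup\mathbf B_j$, except that $E_j$ has no parents in $\mathbf S_{j-2}$. For $3\le h\le m+L$, put

$$\mathbf F_h=(\mathbf B_{h-L}\cup\dots\cup\mathbf B_h)\setminus\mathbf S_{h-2}.$$

For $h\le m$, this set consists of $E_h$ and its parents.

**Lemma 5.** ***Parameters of the Graph.*** *Blankets have at most $l$ nodes, and undirected cliques have at most $s$ nodes.*

*Proof.* Edges of the moral graph join blocks at distance at most $L$, which bounds the blankets.

Every non-source has its immediate predecessor as a parent, so a covered edge must join consecutive nodes. The edge from the last node of $\mathbf S_j$ to $E_j$ is not covered, because of $\mathbf S_{j-2}$. The edge from $E_{j-1}$ to the first node of $\mathbf S_j$ is not covered, because of $\mathbf S_{j-3}$ when $j\ge4$ and $\mathbf S_1$ when $j=3$.

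Thus covered edges lie inside the sets $\mathbf S_j$. Reversing one gives the same graph with two nodes of $\mathbf S_j$ exchanged. By (F3), all undirected edges lie inside these sets. □

### 4.2. The Distribution

Every variable is a vector of bits, with the same index set at all nodes. A *form* is a sum of bits modulo 2. We define the distribution through forms called *checks*. Each check must equal either zero or a *noise bit* $e$, where $\mathbb E(-1)^e=\theta$ for a small $\theta>0$.

Using independent components for different dependences follows Geiger & Pearl (1990). The gadget below is a form of secret sharing with repeated re-sharing (Ostrovsky & Yung, 1991).

**Relays.** A relay splits a long form into local checks. Let $\varphi$ be a form with exactly one bit on its last node, which lies in $\mathbf B_c$. Write $\varphi_j$ for the part of $\varphi$ on $\mathbf B_j$. Choose a start $h_0$ with $3\le h_0\le c$ such that $\varphi_j=0$ for $j<h_0-L$. Using new bits $r$ that belong to this relay, define

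$$\tau_h=\varphi_{h-L}+\sum_{h'\ne h}\ \sum_{X\in\mathbf F_h\cap\mathbf F_{h'}}r_X^{\{h,h'\}},\qquad \tau_{\ge h}=\sum_{h'\ge h}\tau_{h'},$$

where $h$ and $h'$ range over $h_0,\dots,m+L$.

The checks of the relay are $\tau_{h_0},\dots,\tau_{c-1}$ and the *closing check* $\tau_{\ge c}$, which has index $c$. Each bit $r$ above occurs in two of the forms $\tau_h$, so the checks sum to $\varphi$.

For $h<c$, the check $\tau_h$ is supported on $\mathbf F_h$. Its *pivot* is the bit $r_{E_h}^{\{h,h+1\}}$. The closing check consists of $\varphi_{c-L}+\dots+\varphi_c$ and of bits $r$ on $\mathbf B_{c-L}\cup\dots\cup\mathbf B_{c-1}$. Its pivot is the bit of $\varphi$ on the last node.

For every set $\mathbf M$ of two or three block nodes that is not contained in $\mathbf B_1\cup\mathbf B_2$, we create the following relays. Different sets $\mathbf M$ use different bits.

**Main relay.** It has $\varphi=\sum_{X\in\mathbf M}p_X$, with new bits $p_X$, and start $3$. For $3\le b\le m$, let $\sigma_b$ be the part of its form $\tau_{\ge b}$ that lies on $\mathbf S_{b-2}$. This is the part that $E_b$ cannot see.

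**Channels.** For each $3\le b\le m$ and each set $\mathbf\Lambda$ of $s$ inner nodes in blocks $b$ or later, the channel $(b,\mathbf\Lambda)$ is the relay with start $b$ and form

$$\chi_{b,\mathbf\Lambda}=\sigma_b+\sum_{X\in(\mathbf F_b\setminus\mathbf B_b)\cup\mathbf\Lambda}t_X,$$

with new bits $t_X$ for each channel. The channel $(b,\mathbf S_b)$ has the single check $\chi_{b,\mathbf S_b}$, and its bits $t_X$ lie on the parents of $E_b$. It passes a noisy copy of $\sigma_b$ to $E_b$. The other channels serve as decoys.

**Noise.** In each channel, the check that includes $\tau_{b-2+L}$, and hence $\sigma_b$, equals a new independent noise bit. If $\mathbf M$ ends at an inner node, the closing check of its main relay also equals a new independent noise bit. If $\mathbf M$ ends at $E_c$, that check equals the noise bit of its channel $(c,\mathbf S_c)$. All other checks equal zero.

Distinct checks have distinct pivots. Every other bit of a check lies on an earlier node, or is a non-pivot bit of the same node. We can therefore draw the noise, draw all non-pivot bits uniformly, and solve for the pivots in order. Given the noise, the result is uniform on the solutions of the checks. The checks are linearly independent, so for any form $\Phi$,

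$$\mathbb E(-1)^\Phi=\begin{cases}\theta^{\nu}&\text{if $\Phi$ is a sum of checks,}\\0&\text{otherwise,}\end{cases}\tag{1}$$

where $\nu$ counts the noise bits that occur an odd number of times in that sum.

**Lemma 6.** ***Markov Condition and Faithfulness.*** *For small enough $\theta>0$, the distribution is Markov and faithful to the graph.*

*Proof.* If $\mathbf M$ ends at $E_c$, replace its closing check by the equivalent constraint

$$\tau_{\ge c}+\chi_{c,\mathbf S_c}=0.\tag{2}$$

The bits on $\mathbf S_{c-2}$ cancel in (2). Every check now involves only the node of its pivot and the parents of that node, and each noise bit occurs in one check. So each node is generated from its parents and fresh randomness, which proves the Markov condition. For the rest of this proof, call a check *soft* if it has a noise bit and *hard* otherwise.

For faithfulness, it suffices to treat pairs of nodes. Let $X$ precede $Y$, and let them be d-connected given $\mathbf C$. We show that they are dependent given $\mathbf C$.

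First, we choose $\mathbf M$. If $Y$ has a parent outside $\mathbf C$, take $\mathbf M=\{X,Y\}$. Otherwise, $\mathbf C$ contains a descendant of $Y$, since it would d-separate $X$ and $Y$ if it did not. Let $Y'$ be the first non-source in $\mathbf C$ after $Y$, and take $\mathbf M=\{X,Y,Y'\}$. In both cases, if $\mathbf M$ ends at an end node, that node has a parent outside $\mathbf C$. For $Y'$, its immediate predecessor is such a parent.

Secondly, we construct a solution $\delta$ of the hard checks that vanishes on $\mathbf C$ and has $p_X=p_Y=1$. By (F1), $\mathbf C$ does not contain $L$ consecutive blocks strictly between the blocks of $X$ and $Y$. Hence there are distinct nodes $X=X_0,X_1,\dots,X_n=Y$ outside $\mathbf C$, with consecutive ones at most $L$ blocks apart.

Two nodes in blocks $j\le j'\le j+L$ lie in a common set $\mathbf F_h$: take $h=j+L-1$ if $j'=j+L-2$, and $h=j+L$ otherwise. Let $X\in\mathbf B_a$ and $Y\in\mathbf B_{a'}$. We obtain indices

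$$k_0=a+L,\ k_1,\dots,k_n,\ k_{n+1}=a'+L\qquad\text{with}\qquad X_u\in\mathbf F_{k_u}\cap\mathbf F_{k_{u+1}}.$$

Start from the zero assignment. In the main relay of $\mathbf M$, flip $p_X$, $p_Y$, and each bit $r_{X_u}^{\{k_u,k_{u+1}\}}$ with $k_u\ne k_{u+1}$. The changes telescope, so every $\tau_h$ of this relay remains zero. Channels contain these bits only in their soft checks. The only hard check that can fail is therefore (2). If it fails, flip the bit $t$ of channel $(c,\mathbf S_c)$ at a parent of $E_c$ outside $\mathbf C$. This bit occurs in no other hard check, so we obtain $\delta$.

Lastly, condition on all bits of $\mathbf C$ being zero, an event of positive probability. Let $\Omega$ be the linear space of solutions of the hard checks that vanish on $\mathbf C$. The conditional distribution on $\Omega$ is proportional to $\prod_{\kappa\text{ soft}}(1+\theta(-1)^\kappa)$. Expanding the product, the conditional mean of $(-1)^\Phi$ is $f(\Phi)/f(0)$. Here $f(\Phi)$ is the sum of $\theta^{|J|}$ over the sets $J$ of soft checks whose sum equals $\Phi$ on $\Omega$.

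We have $f(0)\ge1$. Since $\delta\in\Omega$, both $f(p_X)$ and $f(p_Y)$ are $O(\theta)$. Summing the checks of the main relay shows that $p_X+p_Y$ equals a single soft check on $\Omega$, so $f(p_X+p_Y)\ge\theta$. For small $\theta$, therefore,

$$f(p_X+p_Y)\,f(0)>f(p_X)\,f(p_Y),$$

and $X$ and $Y$ are dependent. There are finitely many triples $(X,Y,\mathbf C)$, so one $\theta$ serves all of them. □

### 4.3. Query Complexity

We now hide the graph by assigning the variable names to its positions at random. The first $L$ blocks and the isolated nodes receive fixed names. The remaining names form two fixed pools, one for inner nodes and one for end nodes, and each pool is placed uniformly at random. The sets $\mathbf M$ and $\mathbf\Lambda$ that index the bits are sets of names. Every index is present at every node, and bits that occur in no check are fair coins. Let $\Pi_i$ denote the placement of names in $\mathbf B_1,\dots,\mathbf B_i$.

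**Lemma 7.** ***Uninformative Queries.*** *Let $L\le i\le m-3$. Among the placements in which $\mathbf Z$ contains none of $\mathbf B_{i+1},\mathbf B_{i+2},\mathbf B_{i+3}$, and no $L-3$ consecutive blocks after these, the distribution of $\mathbf Z$ depends only on $\Pi_i$.*

*Proof.* For $i<h\le m$, the set $\mathbf U_h=\mathbf F_h\cap\mathbf F_{h+1}$ contains $\mathbf B_h$ and the $L-3$ blocks $\mathbf B_{h-L+1},\dots,\mathbf B_{h-3}$. Suppose $\mathbf U_h\subseteq\mathbf Z$. Then $h\ge i+4$, so this run of blocks ends after $\mathbf B_i$. It avoids the next three blocks, so it lies entirely after them, contrary to the hypothesis. Hence $\mathbf Z$ contains no such $\mathbf U_h$.

The distribution of $\mathbf Z$ is determined by the values (1) for forms supported on $\mathbf Z$. Let $\Phi$ be such a form that is a sum of checks, taken as originally defined.

In any relay, for $h<c$, the bits $r^{\{h,h+1\}}_X$ with $X\in\mathbf U_h$ occur in exactly the checks with indices $h$ and $h+1$. In particular, they occur in no $\sigma_b$: they belong to $\tau_{\ge b}$ only for $b=h+1$, and $\mathbf U_h$ avoids $\mathbf S_{h-1}$. Since $\mathbf U_h\not\subseteq\mathbf Z$ for $h>i$, the sum $\Phi$ uses either all or none of the relay's checks with index above $i$. Call the sum of these checks the *tail* of the relay.

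For a channel with $b>i+1$, the tail is the whole form $\chi_{b,\mathbf\Lambda}$. It has bits $t_X$ on all of $\mathbf U_{b-1}$, and these occur in no other relay. So $\Phi$ does not use this channel.

It remains to consider the main relays and the channels with $b\le i+1$. The placement $\Pi_i$ determines which of these exist, their forms, and their checks with index at most $i$, including the noise bits of those checks. It also determines their tails, because a tail is the form of the relay plus its earlier checks. A nonempty main tail carries one noise bit. A nonempty channel tail carries one exactly when $b-2+L>i$.

Only one relevant fact is not determined by $\Pi_i$. A main relay that ends at $E_{i+1}$ shares its noise bit with its channel $(i+1,\mathbf S_{i+1})$. If $\Phi$ used both tails, it would contain $p_{E_{i+1}}$ and a bit $t_X$ for each $X\in\mathbf S_{i+1}$, none of which can cancel. This would give $\mathbf B_{i+1}\subseteq\mathbf Z$, which is excluded. Thus $\Pi_i$ determines (1) on $\mathbf Z$. □

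*Proof of Theorem 3.* By Lemmas 5 and 6, every placement gives a BN in $\mathcal B(N,l,s)$. Let $T$ be a fixed name in the pool of end nodes. Put

$$k=s+1,\qquad n=\lfloor m/12\rfloor,\qquad i^*=L+3n,\qquad\rho=2w/m,\qquad q=\lfloor n/(30\rho^k)\rfloor.$$

Then $q=\Theta(N^{s+2}/w^{s+1})$ and $\rho=O(N^{-\varepsilon})$. By averaging over random seeds, it suffices to show that a deterministic algorithm with $q$ queries succeeds with probability below $1/2$ on a random placement. We define its behavior on inconsistent answers arbitrarily.

For large $N$, each pool has at least $m/2$ names after block $i^*$. So, given $\Pi_i$ with $i\le i^*$, a fixed query contains the names at $u$ prescribed later positions with probability at most $\rho^u$.

We run the algorithm against a simulator with a frontier $i$, initially $L$. While the current query contains one of $\mathbf B_{i+1},\mathbf B_{i+2},\mathbf B_{i+3}$, the simulator *advances* $i$ by three. It then returns the answer that Lemma 7 assigns to $\Pi_i$, or a fixed answer if the lemma assigns none. It halts at the $n$-th advance. If the real algorithm succeeds, one of the following three events occurs.

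*The simulator halts.* There are at most $\binom{q+n}{n}$ schedules for the times of the $n$ advances. Fix one, and consider the run that advances at exactly those times, whatever the queries contain. In this run, the query at the $j$-th advance is a function of $\Pi_{L+3(j-1)}$. Given that placement, the query contains one of the next three blocks with probability at most $3\rho^k$. Whether it does is determined by $\Pi_{L+3j}$. The simulator follows the schedule only if all $n$ of these events occur. So it halts with probability at most

$$\binom{q+n}{n}(3\rho^k)^n\le\big(3\mathrm e\rho^k(1+q/n)\big)^n\le2^{-n}$$

for large $N$.

*The simulator gives a wrong answer before halting.* The placement $\Pi_{i+3}$ determines whether a given query is answered at frontier $i$, and if so, what that query is. By Lemma 7, its answer can be wrong only if it contains $L-3$ consecutive blocks after $\mathbf B_{i+3}$. Summing over queries and runs of blocks, the probability is at most

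$$qm\rho^{k(L-3)}\le m^2\rho^{k(L-4)}=o(1),$$

because $\varepsilon k(L-4)>2$.

*The simulator does not halt, and the output lies in $\mathbf{MB}_T$.* This output is a function of $\Pi_{i^*}$. The target lies in the first $i^*+L$ blocks with probability $1/4+o(1)$. Otherwise, a correct output must lie after block $i^*$ and within $L$ blocks of $T$. Given $\Pi_{i^*}$ and the position of $T$, this has probability at most $l/(m/2-1)$.

The success probability is therefore at most $1/4+o(1)$. □

An algorithm that uses only independence statements behaves identically on all distributions faithful to the same DAG. Every DAG has a faithful binary distribution (Meek, 1995), so for such algorithms Theorem 3 also holds with binary variables.

**Corollary 1.** ***Subproblem Size of LocalLearn.*** *For every $0<\varepsilon<1$ there is an $l$ with the following property. Let `LocalLearn` order its variables by any rule that makes $O(N)$ additional queries. For large $N$, there are a BN in $\mathcal B(N,l,1)$ and a target on which, with probability above $1/2$, it returns a wrong blanket or uses a subproblem with more than $N^{1-\varepsilon}$ variables.*

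*Proof.* Abort the run at its first larger subproblem, and otherwise output a member of the returned set. This algorithm makes $O(N)$ queries, whereas Theorem 3 requires $\Omega(N^{1+2\varepsilon})$. □

The corollary covers, for example, ranking the variables by their association with the target. It applies to GGSL as well, whose first step runs `LocalLearn` on all variables.

## 5. Discussion and Conclusion

We have determined the trade-off between the size and the number of subproblems in BN structure learning. Growing the graph from its sources keeps every test within two nodes of the largest blanket, and the exponent of $N$ then depends only on the undirected clique size. In the worst case, this exponent cannot be improved by asking for a single blanket or by reading numerical scores.

These results concern infinite data. SFG must detect dependence along long paths, and we make no claim about its accuracy on small samples. The lower bound for exact marginals uses variables with polynomially many bits and a distribution that is not strictly positive. Whether scores can lower the exponent for binary variables remains open. For jointly Gaussian variables they can, since the pairwise marginals determine the whole distribution.
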